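# A globally convergent shape optimization method for the one-phase Stefan problem in any dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Free boundary problem, Stefan problem, Shape optimization, Topological change, Convergence rate, Heat equation

**Abstract.** The one-phase Stefan problem in $\mathbb R^d$ is treated as a shape optimization problem for the melting time. The functional is the mismatch in the time-integrated Stefan condition. We present a descent method in which every step solves one linear heat equation in the current space–time tube and then thresholds the solutions of independent heat equations in balls. For smooth data with a nondegenerate initial temperature, we show that the method converges linearly in the maximum norm, from every initial shape and on every finite time interval. No regularity of the interface is assumed after the initial time, so changes of topology are included. With finitely many balls and inexact solves the same estimate holds up to an additive error. If the interface remains uniformly $C^{1,1}$ and has bounded speed, the exact iteration converges with order at least $3/2$.

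## 1. Introduction

The melting of a solid which is at its melting temperature is described by the one-phase Stefan problem. In more than one space dimension a smooth interface need not remain smooth. Liquid regions merge, necks of solid pinch off and islands of solid disappear. The evolution continues as a weak solution [1–3], whose singularities are studied in [4–6].

Most numerical methods advance the interface one time step after another. Lujano and Tausch [7] instead take the entire evolution as the unknown of a shape optimization problem. Every iteration then involves only linear heat equations in a known domain. They prove in one dimension that the solution is the only stationary point of their functional, and they propose the extension to more dimensions. Brügger and Harbrecht [8] computed a shape gradient for smooth tubes in several dimensions. Neither paper proves that the iteration converges, and the deformation of a smooth tube cannot follow a change of topology.

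Two groups of convergence results are related to this question. The first concerns elliptic shape optimization. Convergence of discretizations under a coercivity assumption is shown in [9], and convergence of the shape derivative to zero along a steepest descent in [10]. Rates for a thresholding scheme near a smooth local minimizer are obtained in [11].

The second group concerns obstacle and optimal stopping problems. It includes monotone boundary iterations [12], policy iteration with look-ahead [13,14], fixed domain iterations [15] and multigrid methods [16]. The standard iteration by Dirichlet problems in trial domains is the primal–dual active set method. For obstacle problems it releases only one layer of nodes per step, so it deteriorates under mesh refinement [17]. We are not aware of a convergence rate for any shape iteration for the multidimensional Stefan problem.

In this paper we construct such an iteration. The unknown is the time $S(x)$ at which the point $x$ melts, and this parametrization admits all changes of topology. We assume that the data are smooth and that the initial temperature has a nonzero slope on the initial interface. Then, in every dimension, on every finite time interval and for every initial guess, the iterates satisfy
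$$0\le s_k-S\le C\big(\theta^k+h+\sqrt\eta\,\big),\qquad k\ge1 .$$
Here $\theta<1$ and $C$ depend only on the data. The parameters $h$ and $\eta$ are the resolution and the tolerance of the update, and both may be zero. If they are zero and the interface is uniformly $C^{1,1}$ with bounded speed, the states converge with order at least $3/2$.

The update is a form of policy improvement with look-ahead, and its error propagates like the walk on spheres. The speed of that walk depends on the thickness of the complement of the domain [18]. This is the main difficulty, because the solid becomes arbitrarily thin at a singularity. Moreover, thin pieces of solid which the iterate has wrongly retained can shield the true solid.

We overcome this in two steps. First we prove that the time integral of the temperature is convex up to a time delay. This is a space–time version of the Hessian bound of Figalli, Ros-Oton and Serra [6, Proposition 3.7], and it confines the wrongly retained solid to thin boxes. Then we show that a Brownian path reaches a region of reduced error before it is stopped in these boxes, with a probability that does not depend on their capacity.

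## 2. Mathematical formulation

Let $d\ge1$, $T>0$ and $\mathcal H=\partial_t-\Delta$. The liquid region $\Omega(t)\subset\mathbb R^d$ and the temperature $U$ satisfy
$$\begin{aligned}\mathcal HU&=f&&\text{in }\Omega(t),\\ U=0,\quad v_n+\partial_nU&=0&&\text{on }\partial\Omega(t),\\ \Omega(0)=\Omega_0,\quad U(\cdot,0)&=U_0,\end{aligned}\tag{2.1}$$
where $v_n$ is the outward normal velocity. Throughout the paper we make the following assumption.

**(A)** The set $\Omega_0$ is nonempty, open and bounded, with $C^\infty$ boundary. The function $U_0\in C^\infty(\overline{\Omega_0})$ is positive in $\Omega_0$, and $U_0=0$, $\nabla U_0\ne0$ on $\partial\Omega_0$. The source $f\ge0$ is smooth and has compact support in $\Omega_0\times[0,T]$.

Neither $\Omega_0$ nor its complement has to be connected. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $d,T,\Omega_0,U_0,f$.

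Following Duvaut [1], we set $W(x,t)=\int_0^tU(x,\tau)\,d\tau$ and
$$g(x,t)=U_0(x)+\int_0^tf(x,\tau)\,d\tau\quad(x\in\Omega_0),\qquad g(x,t)=-1\quad(x\notin\Omega_0).$$
The weak form of (2.1) is
$$W\ge0,\qquad \mathcal HW\ge g,\qquad \mathcal HW=g\ \text{ in }\{W>0\},\qquad W(\cdot,0)=0 .\tag{2.2}$$
We use the following classical facts, see [2] and [3, Chapter 1]. Problem (2.2) has a unique compactly supported solution with $\partial_tW,D^2W\in L^p$ for all $p<\infty$. It satisfies $0\le\partial_tW\le C$ and is positive in $\Omega_0\times(0,T]$. Hence $\mathcal HW=g+\chi_{\{W=0\}}$ almost everywhere. For $t>0$ we write $\Omega(t)=\{W(\cdot,t)>0\}$. The melting time is
$$S(x)=\inf\{t\in(0,T]:W(x,t)>0\},$$
with the convention $\inf\emptyset=T$.

A *shape* is an upper semicontinuous function $s:\mathbb R^d\to[0,T]$ which vanishes in $\Omega_0$ and equals $T$ outside a bounded set. Its tube is $Q_s=\{(x,t):s(x)<t\le T\}$. In particular $Q_S=\{W>0\}$. The state equation is
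$$\mathcal Hw_s=g\ \text{ in }Q_s,\qquad w_s=0\ \text{ outside }Q_s.\tag{2.3}$$

Since the tube may be irregular, we use the generalized solution of this Dirichlet problem [19]. For $z=(x,t)$ let $X$ be the Brownian motion with generator $\Delta$ which starts at $x$. Put $Z_\sigma=(X_\sigma,t-\sigma)$ and $\tau(Q)=\inf\{\sigma\ge0:Z_\sigma\notin Q\}$. Then
$$w_s(z)=\mathbb E_z\int_0^{\tau(Q_s)}g(Z_\sigma)\,d\sigma.\tag{2.4}$$
This function is continuous in $Q_s$, and it is the continuous solution of (2.3) whenever one exists. Dynkin's formula gives $w_s\le W$ and $w_S=W$.

On a smooth advancing interface, the Stefan condition for $\partial_tw_s$ is obtained by differentiating the condition $\partial_nw_s=0$ along the motion. Thus we measure the quality of a smooth shape by
$$J(s)=\int_0^T\!\!\int_{\partial\{s<t\}}|\partial_nw_s|\,dA\,dt.\tag{2.5}$$
For a general shape, $J(s)$ is the total variation in $\mathbb R^d\times(0,T)$ of the mismatch $\mu_s=g\chi_{Q_s}-\mathcal Hw_s$. A shape is *feasible* if $w_s>0$ in $Q_s$. The optimization problem is to minimize $J$ over the feasible shapes.

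## 3. Shape update

A *test cylinder* is a set $\Pi=B_\rho(y)\times(t_0,T]$. For a bounded Borel function $\psi$ let
$$\mathcal T_\Pi\psi(z)=\mathbb E_z\Big[\psi(Z_{\tau(\Pi)})+\int_0^{\tau(\Pi)}g(Z_\sigma)\,d\sigma\Big].$$
This function solves $\mathcal Hv=g$ in $\Pi$ with boundary data $\psi$, and it equals $\psi$ outside $\Pi$.

Fix a ball that contains $\Omega(T)$. Lemma 4.1 below provides one a priori. For $h>0$ let $\mathcal F_h$ be the finite family of test cylinders with base in this ball and $y\in h\mathbb Z^d$, $\rho\in h\mathbb N$, $t_0\in h^2\mathbb N_0$. For $\mathcal F_0$ we allow all rational $y,\rho,t_0$. With $w_s^+=\max(w_s,0)$ we set
$$\Psi_s=\max\Big(w_s^+,\sup_{\Pi\in\mathcal F_h}\mathcal T_\Pi w_s^+\Big),\qquad s^{[\eta]}(x)=\inf\{t\in(0,T]:\Psi_s(x,t)>\eta\}.$$
An *update* of $s$ with tolerance $\eta\ge0$ is any shape $s'$ such that
$$s^{[0]}\le s'\le s^{[\eta]}\quad\text{outside }\Omega_0.\tag{3.1}$$
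The sets $\{\Psi_s>\eta\}$ are bounded and relatively open, so the choice $s'=s^{[0]}$ outside $\Omega_0$ is always admissible. The inequalities (3.1) also hold if $\Psi_s$ is computed with error at most $\eta/2$ and thresholded at $\eta/2$. The minimization procedure is

> Choose any shape $s_0$.
> **for** $k=0,1,2,\dots$
> &emsp;Solve the state equation (2.3) for $w_k=w_{s_k}$.
> &emsp;Evaluate $\Psi_{s_k}$.
> &emsp;Choose $s_{k+1}$ according to (3.1).

For a feasible shape the update has a simple meaning. If $\mathcal G_\Pi$ is the Green's operator of the cylinder, then $\mathcal T_\Pi w_s=w_s+\mathcal G_\Pi(\mu_s-\chi_{\Pi\setminus Q_s})$. Thus a solid point is melted when, in some cylinder, the single layer potential of the mismatch exceeds the volume potential of the solid.

The next lemma is a version of the policy improvement principle.

**Lemma 3.1.** *Every update $s'$ of a shape $s$ satisfies $s'\ge S$ and $w_{s'}\ge\Psi_s-\eta$. If $\eta=0$, then $s'$ is feasible. Every feasible shape satisfies $s\ge S$ and*
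$$J(s)=\int_{\mathbb R^d}(s-S)\,dx+\int_{\mathbb R^d}(W-w_s)(x,T)\,dx.\tag{3.2}$$

**Proof.** Let $\mathcal S_0$ consist of the continuous, compactly supported $\psi\ge0$ with $\psi(\cdot,0)=0$ and $\mathcal H\psi\le g$ in $\{\psi>0\}$. By the gluing property of subsolutions, $\mathcal S_0$ is closed under maxima and under $\psi\mapsto\max(\psi,\mathcal T_\Pi\psi)$. Since $g$ is nondecreasing in time, it is also closed under delays $\psi\mapsto\psi(x,t-a)$, $a\ge0$, where $\psi=0$ for negative times.

Put $N(\psi)=\{\psi>0\}\cup(\Omega_0\times(0,T])$. The maximum principle, Kato's inequality and Dynkin's formula give, respectively,
$$\psi\le W,\qquad\mathcal H\psi\le g\chi_{N(\psi)},\qquad\psi(z)\le\mathbb E_z\Big[\psi(Z_\tau)+\int_0^\tau(g\chi_{N(\psi)})(Z_\sigma)\,d\sigma\Big]\tag{3.3}$$
for all stopping times $\tau\le t$.

Let $\mathcal S$ be the smallest class which contains $\mathcal S_0$ and is closed under pointwise limits of sequences. The three operations above commute with bounded pointwise limits, so they preserve $\mathcal S$. If $\psi_n\to\psi$ pointwise, then $\limsup g\chi_{N(\psi_n)}\le g\chi_{N(\psi)}$, because $g=-1$ outside $\Omega_0$. By Fatou's lemma (3.3) holds in all of $\mathcal S$.

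Exhaust $Q_s$ by an increasing sequence of tubes built from dyadic cubes. These are regular for the Dirichlet problem, so the positive parts of their states belong to $\mathcal S_0$. By (2.4) the states converge pointwise to $w_s$. Hence $w_s^+\in\mathcal S$, and the supremum $\Psi^*$ of all rational delays of $\Psi_s$ belongs to $\mathcal S$ as well.

By (3.1) and the openness of the superlevel sets of $\Psi_s$, we have $Q_{s'}\subset N(\Psi^*)\subset Q_S$, and $\Psi^*\le\eta$ outside $Q_{s'}$. Now (3.3) with $\tau=\tau(Q_{s'})$ gives $\Psi^*\le w_{s'}+\eta$. If $\eta=0$, it follows that $w_{s'}\ge0$, with strict inequality at the points of $Q_{s'}$ outside $\Omega_0$. In $\Omega_0$ the inequality is strict because $g>0$.

Finally let $s$ be feasible. Then $w_s\in\mathcal S$ and $N(w_s)=Q_s\subset Q_S$, so $\mu_s\ge0$ by (3.3). Integration of $\mathcal H(W-w_s)=\mu_s-\chi_{Q_S\setminus Q_s}$ gives (3.2). ∎

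In particular, $S$ is the only minimizer. We write $Q_k=Q_{s_k}$ and $e_k=W-w_k\ge0$. Since $W-w_k^+=\min(W,e_k)$, the lemma and Dynkin's formula show for $k\ge0$ that
$$e_{k+1}(z)=\mathbb E_zW(Z_{\tau(Q_{k+1})}),\tag{3.4}$$
$$e_{k+1}\le\min(W,e_k)+\eta,\tag{3.5}$$
$$e_{k+1}(z)\le\mathbb E_z\Big[\min(W,e_k)(Z_{\tau(\Pi)})+\int_0^{\tau(\Pi)}\chi_{\{W=0\}}(Z_\sigma)\,d\sigma\Big]+\eta,\qquad\Pi\in\mathcal F_h.\tag{3.6}$$

We will use the parabolic distance $\|z-z'\|=\max(|x-x'|,|t-t'|^{1/2})$ and the cylinders $\mathcal C(z,\rho)=B_\rho(x)\times(t-\rho^2,t]$. Let $r(z)$ be the parabolic distance from $z$ to $\{W=0\}$, a set which includes $t=0$. We say that $\Pi$ is *between $\rho$ and $\rho'$ at $z$* if
$$\mathcal C(z,\rho)\subset\Pi\cap(\mathbb R^d\times[0,t])\subset\mathcal C(z,\rho').$$
If $\rho<\rho'\le r(z)$ and $h\le c(\rho'-\rho)$, then $\mathcal F_h$ contains such a cylinder, and the integral in (3.6) vanishes for it.

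## 4. Geometry of the weak solution

We first remove the jump of $g$. Let $\varrho$ be the signed distance to $\partial\Omega_0$, positive inside. Near $\partial\Omega_0$ put $\phi=\varrho\,(\frac12+\alpha_1\varrho+\alpha_2\varrho^2)^{1/2}$, with smooth coefficients that are constant along normals. We have $\Delta(\alpha\varrho^j)=j(j-1)\alpha\varrho^{j-2}+O(\varrho^{j-1})$. Hence $\alpha_1$ and then $\alpha_2$ can be chosen such that
$$1+U_0-\Delta(\phi^2)=\varrho^2+O(\varrho^3).$$
Extend $\phi$ to a smooth function which is positive in $\Omega_0$, negative outside $\overline{\Omega_0}$, and equal to $-|x|$ for large $|x|$. Set
$$V=W+\phi_+^2,\qquad F=g+1-\Delta(\phi_+^2).$$
Then $V=W$ outside $\Omega_0$, and for $t>0$
$$\mathcal HV\ge F-1,\quad\text{with equality where }V>0.\tag{4.1}$$
The function $F$ vanishes outside $\Omega_0$, is smooth inside, and is nondecreasing in time. In a neighborhood of $\partial\Omega_0$ it has the form $F=\xi_+^2$, where $\xi=\xi(x)$ is smooth and $\xi_+\le C\phi_+$.

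**Lemma 4.1.** *We have $V\ge(\phi+ct)_+^2$ and $\partial_tW\ge c\phi_+$. Moreover, $W=0$ where $\phi\le-Ct$.*

**Proof.** Let $\varphi$ be smooth with the sign of $\phi$, and let $a(t)>0$ and $b>0$. Consider $\widehat W=\int_0^ta(\tau)(\varphi+b\tau)_+\,d\tau$, and put $\hat s=\max(-\varphi/b,0)$. The gradient of $\widehat W$ is Lipschitz, and for $t>\hat s$
$$\mathcal H\widehat W=a(0)\varphi_+-\chi_{\{\varphi<0\}}\frac{a(\hat s)|\nabla\varphi|^2}{b}+\int_{\hat s}^t\big[a'(\tau)(\varphi+b\tau)+a(\tau)(b-\Delta\varphi)\big]\,d\tau.$$
Take $\varphi=\phi$, a constant $a$ with $a\phi\ge U_0$ in $\Omega_0$, and $b$ large. Then $\mathcal H\widehat W\ge g$. Thus $W\le\widehat W$, which is the last assertion.

Next take $\varphi=e^{n\phi}-1$, with $n$ so large that $\Delta\varphi\ge1$ and $|\nabla\varphi|\ge1$ in some layer $\{|\varphi|\le\delta_1\}$. Let $a=a_0e^{-\lambda t}$, where $a_0\varphi\le U_0$ in $\Omega_0$ and $\lambda\delta_1\ge1+\sup|\Delta\varphi|$. Let $b=\min(1,\delta_1/T,a(T))$. Then $\mathcal H\widehat W\le g$ where $\widehat W>0$, so $W\ge\widehat W$. Since $\varphi\ge n\phi$, we obtain for small $c$
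$$W\ge\int_0^t2c(\phi+c\tau)_+\,d\tau=(\phi+ct)_+^2-\phi_+^2.$$

Finally, $\partial_tW$ is nonnegative and supercaloric in $\Omega_0\times(0,T)$, with initial values $U_0$. Comparison with the first Dirichlet eigenfunction of each component of $\Omega_0$ gives $\partial_tW\ge c\phi_+$. ∎

### 4.1. Convexity with a time delay

For equal times $t_i$, the following inequality is an integrated form of the bound $(D^2W)_-\le C\partial_tW$ in [6]. We need it for different times, and uniformly down to $t=0$. The proof compares the solution with a copy on a changed time scale, a device which is also used for the Lipschitz estimate in [20].

**Lemma 4.2.** *There are $M_0>0$ and $\delta_0\in(0,1)$ with the following property. Let $(x_i,t_i)\in\mathbb R^d\times(0,T]$ be finitely many points, with weights $\lambda_i\ge0$ of sum one, and let $\bar t=\sum\lambda_it_i$. Suppose that $|t_i/\bar t-1|\le\delta_0$, and that $\bar x$ is a point with $|x_i-\bar x|\le\delta_0$, for all $i$. Put*
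$$v=\Big|\bar x-\sum\lambda_ix_i\Big|+\sum\lambda_i\big(|x_i-\bar x|^2+(t_i/\bar t-1)^2\big).$$
*If $\bar t\ge M_0v$, then $V(\bar x,\bar t-M_0v)\le\sum\lambda_iV(x_i,t_i)$.*

**Proof.** We may assume $\bar x\in\Omega(T)$, since otherwise the left side vanishes. Put $\nu_i=(t_i/\bar t)^{1/2}$ and $y_i=x_i+\nu_i(x-\bar x)$, and define
$$\overline V(x,t)=\sum\lambda_iV(y_i,\nu_i^2t),\qquad0\le t\le\bar t.$$
The weights $\lambda_i'=\lambda_i\nu_i^2$ also have sum one. By (4.1),
$$\mathcal H\overline V\ge\sum\lambda_i'F(y_i,\nu_i^2t)-1.$$

For $x\in\Omega(T)$ the displacements $(y_i-x,(\nu_i^2-1)t)$ are $O(\delta_0)$. For either set of weights their mean and their second moment are $O(v)$. This follows from $y_i-x=x_i-\bar x+(\nu_i-1)(x-\bar x)$ and $\sum\lambda_i(\nu_i-1)=-\frac12\sum\lambda_i(\nu_i-1)^2$. We claim that
$$\sum\lambda_i\phi(y_i)\ge\phi(x)-C_1v,\qquad\sum\lambda_i'F(y_i,\nu_i^2t)\ge F(x,t)-C_1v\,\phi_+(x),\tag{4.2}$$
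with one constant $C_1$ for all small $\delta_0$. The first inequality is Taylor's formula. So is the second away from $\partial\Omega_0$, where either $\phi\ge c$ or $F$ vanishes identically. Near $\partial\Omega_0$, Jensen's inequality and Taylor's formula give
$$\sum\lambda_i'\xi_+(y_i)^2\ge(\xi(x)-Cv)_+^2\ge\xi_+(x)^2-2Cv\,\xi_+(x),$$
which proves (4.2).

Let $a=C_1/c$, with $c$ from Lemma 4.1, and decrease $\delta_0$ so that $av\le\frac12$. For $av\le t\le\bar t$ define
$$\underline V(x,t)=V\big(x,(1-av)(t-av)\big).$$
Where $\underline V>0$ we have
$$\mathcal H\underline V\le F(x,t)-1-acv\,\phi_+(x)\le\mathcal H\overline V.$$
At the time $t=av$, Lemma 4.1, Jensen's inequality and (4.2) give
$$\overline V\ge(\phi-C_1v+cav)_+^2=\underline V .$$
The maximum principle in the set $\{\underline V>\overline V\}$ shows that this set is empty. Evaluation at $(\bar x,\bar t)$ proves the lemma with $M_0=a(1+T)$. ∎

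The following consequences are global forms of estimates of Caffarelli [4,5].

**Corollary 4.3.** *(i) The function $\sqrt W$ is Lipschitz for the parabolic distance.*

*(ii) There is $\epsilon_1>0$ such that $\max_{\overline B_\rho(x)}V(\cdot,t)\ge\min(\rho^2/(4d),\epsilon_1)$ whenever $W(x,t)>0$.*

*(iii) For $x\notin\Omega_0$ we have $t-S(x)\le C\sqrt{W(x,t)}$.*

**Proof.** Lemma 4.2 for the two points $(x\pm\zeta,t)$ and the bound on $\partial_tV$ give $D^2V\ge-C$. Since $\Delta V$ is bounded, so are $D^2V$ and $D^2W$. Together with $W\ge0$ this implies $|\nabla W|^2\le CW$, and (i) follows.

For small $\epsilon_1$ we have $\Delta V=\partial_tV+1-F\ge\frac12$ in $\{0<V\le\epsilon_1\}$. Part (ii) follows from the maximum principle for $V(y,t)-|y-x|^2/(4d)$ in $B_\rho(x)\cap\Omega(t)$.

For (iii), let $t>S(x)$, $t'=(t+S(x))/2$ and $\rho=c(t-S(x))$ with $c$ small. Lemma 4.2 for the single point $(x,t)$ gives $V(y,t')\le V(x,t)$ for $|y-x|\le\rho$. Now apply (ii) at $(x,t')$. ∎

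### 4.2. Sublevel sets

If $e_k\le\epsilon$, then for $t>0$ the solid phase of the $k$th iterate is contained in
$$E=\{V\le\epsilon\}.$$
We now describe $E$ away from the true solid. A *box* is a closed rectangular parallelepiped of any orientation, and $\Lambda R$ is the dilation of the box $R$ about its center.

**Lemma 4.4.** *There are $\epsilon_0,K_0>0$, $\Lambda\ge1$ and an integer $M\ge1$ such that the following holds with $L=M+12$. Let $0<\epsilon\le\epsilon_0$, $z_0=(x_0,t_0)\in E$, $r=r(z_0)\ge K_0\sqrt\epsilon$ and $0<\rho\le r/L$. Then there is a box $R\subset\overline B_{2\rho}(x_0)$ with half sides $0<a_1\le\dots\le a_d$ such that*

*(a) $a_1\le2\sqrt{d\epsilon}$;*

*(b) $V\le\big(1-\rho^2/(2Mr^2)\big)\epsilon$ on $R\times[0,t_0-(M+2)\rho^2]$;*

*(c) if $(x,t)\in E$, $|x-x_0|\le L\rho$ and $t\ge t_0-L^2\rho^2$, then $x\in\Lambda R$.*

**Proof.** We have $\phi(x_0)\le\sqrt\epsilon$, and $W(\cdot,t_0)$ vanishes where $\phi\le-Ct_0$. Since $\nabla\phi\ne0$ on $\partial\Omega_0$, this gives $r\le C(t_0+\sqrt\epsilon)$. For large $K_0$ we obtain $r\le Ct_0$. Furthermore, $r$ is uniformly small when $\epsilon_0$ is small, because $W$ has a positive minimum on each compact set $\{z:r(z)\ge r_0\}$.

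Consequently Lemma 4.2 applies to any points in $\overline{\mathcal C}(z_0,r)$ and their barycenter, and for such points $|t_i/\bar t-1|\le C|t_i-\bar t|^{1/2}$. Using the monotonicity in time, we find $M$ such that
$$V\big((1-\lambda)x+\lambda x',\,t-M\lambda\|z-z'\|^2\big)\le(1-\lambda)V(z)+\lambda V(z'),\qquad0\le\lambda\le1,\tag{4.3}$$
$$V\Big(\sum\lambda_ix_i,\,t-M\rho^2\Big)\le\sum\lambda_iV(x_i,t).\tag{4.4}$$
Here the points on the right lie in $\overline{\mathcal C}(z_0,r)$, and in (4.4) the $x_i$ lie in a ball of radius $\rho$. The times on the left are positive if $\epsilon_0$ is small. We also require $\epsilon_0<\epsilon_1$.

By monotonicity $W$ has a zero $z'=(x',t_0-r^2)$ with $|x'-x_0|\le r$. Its time is positive, so $x'\notin\Omega_0$ and $V(z')=0$. Apply (4.3) to $z_0$ and $z'$ with $\lambda=\rho^2/(Mr^2)$. This gives a point $z_1=(x_1,t_0-\rho^2)$ with $|x_1-x_0|\le\rho$ and $V(z_1)\le(1-\lambda)\epsilon$. Define
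$$D=\operatorname{conv}\{x\in\overline B_\rho(x_1):V(x,t_0-2\rho^2)\le\epsilon\},\qquad D'=\tfrac12(x_1+D).$$
Both sets are convex neighborhoods of $x_1$. By John's theorem [21] a convex body lies between an ellipsoid and its dilation by $d$. Hence there is a box with $R\subset D'\subset d^{3/2}R$.

Inequality (4.4) gives (b) on all of $D'$. At the time $t_0-(M+2)\rho^2$ we have $W>0$ and $V\le\epsilon$ on $R$, so (a) follows from Corollary 4.3(ii).

If $(x,t)$ is as in (c), then $z''=(x,t_0-L^2\rho^2)$ belongs to $E$, and $\|z_1-z''\|\le2L\rho$. Apply (4.3) to $z_1$ and $z''$ with the weight $1/(4ML^2)$. It shows that $x_1+(x-x_1)/(4ML^2)\in D$. Thus $x\in x_1+8ML^2(D'-x_1)$, which proves (c) with $\Lambda=16ML^2d^{3/2}$. ∎

## 5. Hitting probabilities

The boxes of Lemma 4.4 can be plates, needles or small grains, so the probability of hitting one has no positive lower bound. We will show that a fixed fraction of this probability belongs to paths which arrive close to $R$, where the error is smaller. We begin with ellipsoids.

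**Lemma 5.1.** *Let $m\ge2$ and $\omega_0>0$, and let $\beta>0$ be sufficiently small in terms of $m$ and $\omega_0$. Let $Y=\{y\in\mathbb R^m:\sum y_i^2/b_i^2\le1\}$ with $0<b_i\le\beta$, and let $\kappa$ be its capacity relative to $B_{4\beta}$. Let $\omega$ be the image of the normalized surface measure of the unit sphere under $(y_i)\mapsto(b_iy_i)$. Suppose that the Borel set $A\subset\partial Y$ satisfies $\omega(A)\ge\omega_0$.*

*Then a Brownian motion which starts in $2\beta\le|y|\le3\beta$ first hits $Y$ in $A$, before time one and before leaving $B_{4\beta}$, with probability at least $c(m,\omega_0,\beta)\,\kappa$.*

**Proof.** Let $\Gamma$ be a fundamental solution of $-\Delta$. By Newton's theorem on homoeoids [22], $\Gamma*\omega$ is constant in $Y$. Subtracting $\Gamma*\omega$ from this constant gives a function $u$ which vanishes on $Y$, is positive and harmonic outside, and satisfies $\Delta u=\omega$.

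Let $q_A$ be harmonic in $B_{4\beta}\setminus Y$, with boundary values $\chi_A$ on $\partial Y$ and zero on $\partial B_{4\beta}$. Green's second identity, applied first to smooth boundary values, gives
$$\omega(A)=\int_{\partial B_{4\beta}}u\,|\partial_nq_A|.$$
For $A=\partial Y$ the left side is one and the flux of $q_A$ is $\kappa$. By Harnack's inequality the values of $u$ on $\partial B_{4\beta}$ are comparable. Hence the flux of $q_A$ is at least $c_m\omega_0\kappa$. The flux determines the spherical means of $q_A$ for $\beta<|y|<4\beta$, and another application of Harnack's inequality gives
$$q_A(y)\ge c_m\omega_0\,\beta^{2-m}\kappa,\qquad2\beta\le|y|\le3\beta.$$

The transition density at time one is at most one. Hence the paths which need more than unit time contribute at most $\int q_{\partial Y}\,dy$ to $q_A(y)$. Since $q_{\partial Y}$ is the Green potential in $B_{4\beta}$ of a measure of mass $\kappa$, this integral is at most $C_m\beta^2\kappa$. For small $\beta$ it is less than half of the lower bound. ∎

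Fix $0<\epsilon\le\epsilon_0$, and put
$$\delta=\frac1{256L},\qquad\gamma=\frac{\delta^2}{8M}.$$
Let $G$ be the closed parabolic $K\sqrt\epsilon$-neighborhood of $\{W\le(1-\gamma)\epsilon\}$. The large constant $K$ is fixed in the next proof. The set $G$ contains the plane $t=0$, and $r>K\sqrt\epsilon$ outside $G$. Let $\tau_G$ and $\tau_E$ be the first times at which $Z$ is in $G$ and in $E$.

We divide the path into *moves*. Let $\sigma_0=0$, and let $\sigma_{n+1}$ be the first time after $\sigma_n$ at which $Z$ leaves $\mathcal C(Z_{\sigma_n},\delta r(Z_{\sigma_n}))$. For $r(z)>0$ define
$$p_1(z)=\mathbb P_z(\tau_E\le\sigma_1),\qquad p_2(z)=\mathbb E_z\,p_1(Z_{\sigma_1}).$$
These are the probabilities of visiting $E$ during the first and during the second move.

**Lemma 5.2.** *There are $K$, $N$ and $c$, independent of $\epsilon$, such that for $z\notin G$ with $p_1(z)\le\frac14$*
$$\mathbb P_z\big(\tau_G\le\min(\tau_E,\sigma_N)\big)\ge c\,p_2(z).$$

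**Proof.** We measure lengths in units of $\rho=\delta r(z)$ and times in units of $\rho^2$. Since $r$ is 1-Lipschitz, all moves which start within distance $2L$ of $z$ have radius between $\frac12$ and $2$.

We may assume $p_2(z)>0$. Then $E$ contains a point $z_0$ with $|x_0-x|\le3$ and $t-5\le t_0\le t$. For $K\ge2K_0$, Lemma 4.4 provides a box $R$. Choose coordinates along its axes, with the origin at its center, such that the first coordinate of $x$ is nonnegative. Then $|x|\le5$, and we have the following two facts.

- Every $(y,t')\in E$ with $|y|\le10$ and $t'\ge t-L^2$ satisfies $y\in\Lambda R$.
- We have $W\le(1-\gamma)\epsilon$ on $R\times[0,t-M-7]$.

By symmetry there is $c_0=c_0(d)>0$ such that the first move increases the first coordinate by at least $c_0$ with probability at least $\frac38$. Let $\omega_0$ be a positive lower bound, for $2\le m\le d$, of the normalized measure of
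$$\{y\in\mathbb S^{m-1}:|y_i|\le(\sqrt d\Lambda)^{-1}\text{ for }i\ge2\}.$$
Fix $\beta\le\min(c_0/4,1/64)$ so small that Lemma 5.1 holds for these $m$. Then set
$$K=\max\big(2K_0,\,2d\Lambda/(\delta\beta)\big),\qquad\alpha=\beta/(\sqrt d\Lambda),\qquad b_i=\sqrt d\Lambda a_i.$$
In the original units $b_1\le2d\Lambda\sqrt\epsilon\le K\sqrt\epsilon$. In the present units $b_1\le\beta$.

Let $m\ge1$ be the number of indices with $b_i\le\beta$, and write $y=(y',y'')\in\mathbb R^m\times\mathbb R^{d-m}$. Let $Y\subset\mathbb R^m$ be the ellipsoid with semiaxes $b_1,\dots,b_m$. Then $\Lambda R\subset Y\times\mathbb R^{d-m}$, and $a_i>\alpha$ for $i>m$. Put
$$A=\{y'\in\partial Y:|y_i|\le a_i\text{ for }2\le i\le m\}.$$
If $m\ge2$, then $\omega(A)\ge\omega_0$, and we let $\kappa$ be as in Lemma 5.1. If $m=1$, we let $\kappa=1$.

*Upper bound.* We claim that $p_2(z)\le C\kappa$. This is clear for $m=1$, so let $m\ge2$. A visit to $E$ during the second move requires that $X'$ hits $Y$ before it leaves $B_{10}$. The capacity of $Y$ relative to $B_{10}$ is at most $\kappa$. The Green's function of $B_{10}$ is bounded by $\Gamma$, where we take $\Gamma(y')=\frac1{2\pi}\log(20/|y'|)$ for $m=2$. Therefore
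$$p_2(z)\le\kappa\,\sup_{\zeta\in Y}\mathbb E_z\Gamma(X'_{\sigma_1}-\zeta)\le\kappa\,\mathbb E_z\Gamma(X'_{\sigma_1}-x')\le C\kappa.$$
The second inequality holds because $\Gamma$ is radial, decreasing and superharmonic, and the law of $X'_{\sigma_1}-x'$ is rotation invariant. The last expectation depends only on $m$ and $d$. It is finite because the law of $X_{\sigma_1}-x$ is the sum of a uniform measure on the unit sphere and a bounded density.

*Lower bound.* Consider the following three consecutive events.

1. The first move avoids $E$ and ends with first coordinate at least $c_0$. This has probability at least $\frac38-\frac14$.
2. During the next $M+7$ time units, $X$ stays within $\alpha/2$ of the uniform motion from $X_{\sigma_1}$ to $(\frac52\beta,0,\dots,0)$. This has probability at least $c$. The first coordinate remains at least $2\beta$, so $E$ is avoided. At the end $2\beta\le|X'|\le3\beta$ and $|X''|\le\alpha/2$.
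3. During the next time unit $X''$ moves by less than $\alpha/2$, while $X'$ first hits $Y$ in $A$, before leaving $B_{4\beta}$. By independence and Lemma 5.1 this has probability at least $c\kappa$. For $m=1$ the same bound is elementary.

On these events the path does not meet $E$ before $X'$ hits $Y$. At that moment $X$ is within distance $b_1$ of $R$, and at least $M+7$ time units have passed. Hence $Z$ is in $G$.

It remains to count the moves. During the second and third events, $X$ stays within $\frac18$ of a point which runs monotonically along a segment of length at most $7$. A complete move takes time at least $\frac14$ or has displacement at least $\frac12$. Thus fewer than $N=4M+70$ moves are completed. The probability in the lemma is therefore at least $c\kappa\ge c\,p_2(z)$. ∎

This local comparison can be summed along the path, through all scales.

**Lemma 5.3.** *If $r(z)>0$ and $p_1(z)\le\frac14$, then $p(z):=\mathbb P_z(\tau_G\le\tau_E)\ge c$.*

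**Proof.** We may assume $z\notin G$. Let $A_n$ be the event that $\sigma_n<\min(\tau_G,\tau_E)$ and that $p_1(Z_{\sigma_j})\le\frac14$ for all $j\le n$. The event $A_0$ is certain. Moves which start outside $G$ have radius at least $\delta K\sqrt\epsilon$, so by continuity of the path only finitely many $A_n$ occur. Put
$$\Sigma=\sum_{n\ge0}\mathbb E_z\big[p_2(Z_{\sigma_n});A_n\big].$$

Suppose that $\tau_E<\tau_G$, and let $A_n$ be the last event that occurs. Then either $E$ is visited during $[\sigma_n,\sigma_{n+1}]$, or $p_1(Z_{\sigma_{n+1}})>\frac14$. The strong Markov property and Markov's inequality give
$$1-p(z)\le\sum_{n\ge0}\mathbb E_z\big[p_1(Z_{\sigma_n})+4p_2(Z_{\sigma_n});A_n\big]\le\tfrac14+5\Sigma.$$
Here we used $\mathbb E_z[p_1(Z_{\sigma_n});A_n]\le\mathbb E_z[p_2(Z_{\sigma_{n-1}});A_{n-1}]$ for $n\ge1$. On the other hand, Lemma 5.2 gives
$$c\,\Sigma\le\sum_{n\ge0}\mathbb P_z\big(\sigma_n<\tau_G\le\min(\tau_E,\sigma_{n+N})\big)\le Np(z),$$
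because every path is counted at most $N$ times. Hence $\frac34\le(1+5N/c)\,p(z)$. ∎

## 6. Convergence results

### 6.1. Interfaces with singularities

**Theorem 6.1.** *Assume (A). There are $\theta\in(0,1)$ and $C$, depending only on $d,T,\Omega_0,U_0,f$, such that for every initial shape, all $h,\eta\in[0,1]$, every choice of updates (3.1) and all $k\ge1$,*
$$0\le W-w_k\le C(\theta^{2k}+h^2+\eta),\qquad0\le s_k-S\le C(\theta^k+h+\sqrt\eta\,).\tag{6.1}$$
*If $\eta=0$, then the shapes $s_k$, $k\ge1$, are feasible and nonincreasing in $k$, and*
$$J(s_{k+1})\le J(s_k)\le C(\theta^k+h).$$

**Proof.** The main part is to find $c_*>0$ and $\theta_0\in(0,1)$ such that
$$\sup e_k+\eta\le\epsilon\le\epsilon_0,\quad h^2+\eta\le c_*\epsilon\qquad\Longrightarrow\qquad\sup e_{k+2}+\eta\le\theta_0\epsilon.\tag{6.2}$$
Assume the left side with $\epsilon>0$, and let $E$ and $G$ belong to this $\epsilon$. By (3.5) we have $e_{k+1}\le\epsilon$. All test cylinders in Steps 1–3 lie between radii that differ by at least $c\sqrt\epsilon$. Hence they exist in $\mathcal F_h$ when $c_*$ is small.

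*Step 1: the first update reduces the error on $G$.* We show that
$$e_{k+1}\le(1-c_1)\epsilon\quad\text{on }G.\tag{6.3}$$
If $W(z)\le(1-\gamma/2)\epsilon$, this follows from (3.5). Otherwise let $\rho$ be the parabolic distance from $z\in G$ to $\{W\le(1-\gamma)\epsilon\}$. By Corollary 4.3(i) we have $c\sqrt\epsilon\le\rho\le K\sqrt\epsilon$. For the same reason there is a constant $\vartheta\in(0,1)$ such that $\sqrt W$ changes by less than $\gamma\sqrt\epsilon/4$ over the distance $2\sqrt\vartheta\rho$.

Since $W\ge(1-\gamma)\epsilon$ on $\overline{\mathcal C}(z,\rho)$, it follows that $r(z)\ge(1+\vartheta)\rho$. Choose $\Pi$ between $(1+\vartheta/2)\rho$ and $(1+\vartheta)\rho$ at $z$. There is $x'$ with $|x'-x|\le\rho$ and $W(x',t-\rho^2)\le(1-\gamma)\epsilon$. On the part of the bottom of $\Pi$ over $B_{\vartheta\rho/4}(x')$ we then have $W\le(1-\gamma/2)\epsilon$. The path leaves $\Pi$ through this part with probability at least $c$. Now (3.6) gives (6.3) for small $c_*$.

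*Step 2: the state equation spreads the reduction.* A point outside $Q_{k+1}$ with $t>0$ satisfies $V=W=e_{k+1}\le\epsilon$, so it lies in $E$. The points with $t=0$ lie in $G$. Hence $\tau=\min(\tau_G,\tau_E)\le\tau(Q_{k+1})$. By (3.4), the strong Markov property and (6.3),
$$e_{k+1}(z)=\mathbb E_ze_{k+1}(Z_\tau)\le(1-c_1p(z))\,\epsilon.$$
Lemma 5.3 gives
$$e_{k+1}(z)\le(1-c_2)\epsilon\quad\text{if }r(z)>0\text{ and }p_1(z)\le\tfrac14.\tag{6.4}$$

*Step 3: the second update reduces the error everywhere.* On $G$ we use (3.5) and (6.3). For $z\notin G$ put $\rho=r(z)/(8L)=32\delta r(z)$, and choose $\Pi$ between $\rho$ and $2\rho$ at $z$.

The spatial projection of $E\cap\overline{\mathcal C}(z,3\rho)$ lies within distance $2\Lambda\sqrt{d\epsilon}\le\rho/32$ of a hyperplane. Indeed, if this set is not empty, apply Lemma 4.4(a) and (c) at one of its points. With probability at least $c$ the path leaves $\Pi$ through the bottom, at a point $z'$ whose distance from the hyperplane is at least $\rho/4$. The move from $z'$ has radius at most $\rho/16$, so $p_1(z')=0$. By (3.6) and (6.4),
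$$e_{k+2}(z)\le(1-c_3)\epsilon+\eta.$$
After decreasing $c_*$ we obtain (6.2).

*Step 4: the initial iterations.* On $\{W\ge\epsilon_0/4\}$ we have $r\ge2r_1$ for a constant $r_1>0$. At such points use a cylinder between $r_1$ and $2r_1$, which exists for small $h$. The number $q=\mathbb E_z\exp(-\tau(\mathcal C(z,r_1)))$ is less than one and independent of $z$. Induction with (3.6) gives
$$\min(W,e_k)(x,t)\le\epsilon_0/4+k\eta+q^k\exp(t)\max W.$$
Together with (3.5) this yields an index $k_0$, independent of $s_0$, with $\sup e_{k_0}+\eta\le\epsilon_0$, provided that $h^2+\eta$ is below a small constant. In that case (6.2) gives
$$\sup e_{k_0+2j}+\eta\le\max\big(\theta_0^j\epsilon_0,\,(h^2+\eta)/c_*\big),\qquad j\ge0.$$
The intermediate indices are covered by (3.5). If $1\le k\le k_0$, or if $h^2+\eta$ is not small, it suffices to use $e_k\le\max W+\eta$. This proves the first estimate in (6.1) with $\theta=\theta_0^{1/4}$.

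We have $W(x,s_k(x))=e_k(x,s_k(x))$, so the second estimate follows from Corollary 4.3(iii). If $\eta=0$, Lemma 3.1 shows that the iterates are feasible and that $w_{k+1}\ge w_k$. Hence $s_{k+1}\le s_k$, and the assertions on $J$ follow from (3.2). ∎

Thus for $h=\eta=0$ the melting time is determined to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ solutions of the state equation. In particular, $S$ is the only shape at which this iteration can stop.

### 6.2. Smooth interfaces

Suppose now that there are $\rho_0,v_0>0$ with the following property.

**(R)** For $0\le t\le T$ the set $\Omega(t)$ satisfies the interior and exterior ball conditions with radius $\rho_0$. For $0\le t'\le t$ and $x\notin\Omega(t')$ we have $\operatorname{dist}(x,\mathbb R^d\setminus\Omega(t))\le v_0(t-t')$.

This holds if the interface is uniformly $C^{1,1}$ and has bounded normal velocity on $[0,T]$.

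**Theorem 6.2.** *Assume (A) and (R), and let $h=\eta=0$. Then for every initial shape and all $k\ge1$*
$$\sup(W-w_{k+1})\le C\,\big(\sup(W-w_k)\big)^{3/2},$$
*where $C$ also depends on $\rho_0$ and $v_0$.*

**Proof.** Let $\epsilon=\sup e_k$. By (3.5) we may assume that $\epsilon$ is positive and small. By (3.4) it suffices to estimate $W$ at a point $z\in Q_S\setminus Q_{k+1}$. There $x\notin\Omega_0$ and $W(z)=e_{k+1}(z)\le\epsilon$.

Let $x_0$ be a nearest point to $x$ on $\partial\Omega(t)$, and put $\ell=|x-x_0|$. By (R) and Corollary 4.3(iii),
$$\ell\le v_0(t-S(x))\le C\sqrt{W(z)}\le C\sqrt\epsilon.\tag{6.5}$$
Let $D$ be the interior ball at $x_0$. It contains $x$ at distance $\ell$ from its boundary. Put $\Pi=D\times((t-\sqrt\epsilon)_+,T]$ and $\tau=\tau(\Pi)$. Exhaust $\Pi$ by members of $\mathcal F_0$. Since $W$ is continuous, (3.6) gives
$$W(z)\le\mathbb E_z\min(W(Z_\tau),\epsilon)+\mathbb E_z\int_0^\tau\chi_{\{W=0\}}(Z_\sigma)\,d\sigma.\tag{6.6}$$

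The ball lies in a half space, so $\mathbb P_z(\tau\ge u^2)\le C\ell/u$ for $u>0$. Hence
$$\mathbb E_z|X_{\min(\tau,u^2)}-x|^2=2d\,\mathbb E_z\min(\tau,u^2)\le C\ell u.$$
For $a=\|Z_\tau-z\|$ these two bounds imply $\mathbb P_z(a\ge u)\le C\ell/u$.

On the lateral boundary of $\Pi$, the exterior ball condition and Corollary 4.3(i) give $W(y,t')\le W(y,t)\le C|y-x_0|^4$. On the bottom either $W=0$ or $a^4\ge\epsilon$. Therefore the first term in (6.6) is at most
$$C\ell^4+C\,\mathbb E_z\min(a^4,\epsilon)\le C\ell^4+C\ell\int_0^{\epsilon^{1/4}}u^2\,du\le C\ell\epsilon^{3/4}.$$

For the second term consider $\sigma\in[u/2,u]$. If $\sigma<\tau$ and $W(Z_\sigma)=0$, then by (R) the point $X_\sigma$ is within distance $v_0u$ of $\partial D$. The path survives until the time $u/2$ with probability at most $C\ell/\sqrt u$. From any starting point, the expected time in this layer before leaving $D$ is at most $Cu^2$, as one sees by solving the radial Poisson equation. Summation over $u=2^{-j}\sqrt\epsilon$, $j\ge0$, bounds the second term by $C\ell\epsilon^{3/4}$ as well.

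With (6.5) we obtain $W(z)\le C\sqrt{W(z)}\,\epsilon^{3/4}$, which completes the proof. ∎

## 7. Conclusion

Under assumption (A), the shape optimization approach to the one-phase Stefan problem leads to a globally convergent method in every dimension. The convergence is linear through all singularities and changes of topology, and it is superlinear for the exact iteration under (R). The rate does not deteriorate when the family of test cylinders is refined.

Our functional and update differ from those in [7,8], and we make no claim about steepest descent for their functionals. The analysis uses a smooth, nonempty initial liquid region and does not treat fixed walls. It counts iterations rather than arithmetic operations, and we have not attempted to compute $\theta$ or to implement the method. The tests are independent integrals against the Green's function of a ball, and their fast evaluation is the main task for an implementation. The two-phase problem will require a different idea, since it does not reduce to the obstacle problem (2.2).
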